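# A square-root law for lower bounds on the number of false null hypotheses under general dependence

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Meinshausen & Bühlmann (2005) define the number of false null hypotheses through joint distributions, but estimate it from marginal tests. We ask how much more can be certified by a lower confidence bound that is valid under general dependence and treats the $m$ hypotheses symmetrically. Consider categorical data with nondegenerate margins, or ranks of continuous data, from $n\to\infty$ observations with $n\log n=o(\log m)$. Suppose that the components are weakly dependent, for instance independent across blocks of size $O(m^\tau)$. Then no such bound exceeds the number of marginally false hypotheses by more than $m^{(1+\tau)/2+o(1)}$, except with the probability allowed by its level. For ranks, both the exponent and the condition on $n$ are sharp. Validity over all Gaussian distributions is much less restrictive. Let two Gaussian classes differ only in disjoint pairs of components with correlation $\rho$, covering a fixed proportion in $(0,1)$ of all components, and let $n=o(\log m)$. The largest fraction of false null hypotheses that can then be certified is zero for $\rho>0$, and $1/\lfloor\rho^{-2}\rfloor$ for $\rho<0$ with $\rho^{-2}$ not an integer.

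*Some key words*: Differential correlation; Distribution-free inference; Multiple testing; Number of false null hypotheses.

## 1 INTRODUCTION

Suppose that $m$ variables are tested for association with a class variable. Meinshausen & Bühlmann (2005) take the number $m_1$ of false null hypotheses to be the smallest number of variables whose removal leaves a joint distribution that is the same in all classes. They seek estimators satisfying

$$\mathrm{pr}(\hat m_1\le m_1)\ge 1-\alpha \tag{1.1}$$

whatever the dependence between the variables. Their Theorem 3 gives $\hat m_1/m_1\to1$ under weak dependence, although the number $n$ of observations is $o(\log m)$.

That theorem assumes that every false null hypothesis shows up in a marginal distribution. The definition of $m_1$ is wider, as the authors point out. Two genes that are co-expressed in one class only contribute to $m_1$, even if neither is differentially expressed. We call such contributions hidden. Marginal tests are not designed to find them, and one may hope that an estimator using the whole data matrix would do better.

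Here we find the extent of the possible improvement. Under short-range dependence, and with few observations, the number of hidden false null hypotheses that can be certified is about $m^{1/2}$, even when their true number is proportional to $m$. Theorem 1 gives the limit for categorical data and for ranks, and Theorem 2 shows that its form is correct for ranks. The limit follows from (1.1) and symmetry in the hypotheses, and so does not depend on how the estimator is constructed. Theorems 3 and 4 show that it can be a real cost of allowing general dependence. In one Gaussian example, a bound that is valid for all covariance matrices is consistent, while a bound that is valid for all distributions is confined to $m^{1/2+o(1)}$.

The permutation approach was developed further by Meinshausen (2006), Hemerik et al. (2019), Blanchard et al. (2020) and Vesely et al. (2023). Goeman et al. (2021) characterised admissible simultaneous bounds. Rates and impossibility results for counting marginal signals are given by Meinshausen & Rice (2006), Cai et al. (2007) and Carpentier & Verzelen (2019) under independence, and Jeng (2023) studies estimators under covariance dependence. Neykov et al. (2019) give lower bounds for testing graph properties within the Gaussian model.

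Closest to our examples is the broken sample problem (Bai & Hsing, 2005), in which two sets of variables are correlated through an unknown matching. For a fixed Gaussian correlation, the matching can be detected as soon as $n\to\infty$; see Jiao et al. (2025) for sharp thresholds. Its recovery requires $n$ of order $\log m$ (Dai et al., 2019). This literature shows that the evidence lies in the fluctuations of empirical distributions, but it does not treat confidence bounds under unknown dependence. We know of no earlier limit of the present kind for the jointly defined $m_1$.

## 2 METHODS

### 2.1 *Setting and notation*

Class values $y_1,\ldots,y_n$ are fixed, with $n\ge2$. The data form an $n\times m$ matrix with independent rows, row $i$ having distribution $P_{y_i}$. Let $\mathcal N$ be a largest set of components whose joint distribution under $P_y$ does not depend on $y$. Let $\mathcal M$ be the set of components whose marginal distribution does not depend on $y$. Put

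$$m_1=m-|\mathcal N|,\qquad m_1^*=m-|\mathcal M|.$$

The number of hidden false null hypotheses is $m_1-m_1^*\ge0$.

A *bound* is a possibly randomised statistic $\hat m_1\in[0,m]$ that is invariant under permutations of the columns. It is *generally valid* if (1.1) holds for every family $(P_y)$. Invariance expresses the absence of prior knowledge about which variables interact. Any estimator becomes invariant when applied to randomly shuffled columns. Our negative results therefore hold for non-invariant estimators as well, on average over the labelling of the hypotheses.

### 2.2 *A simple example*

Let there be two classes with $n/2$ observations each. Take $P_0=N(0,I)$ and $P_1=N(0,\Sigma)$. Here $\Sigma$ is a correlation matrix in which certain disjoint pairs of components have correlation $\rho$, and all other correlations vanish. One member of each pair must be removed to make the classes agree. Thus $m_1$ is the number of pairs, while $m_1^*=0$.

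We call this the *pair model*. In asymptotic statements $0<|\rho|<1$ is fixed, $n,m\to\infty$ and $m_1/m\to\kappa\in(0,1/2)$.

### 2.3 *A limit for generally valid bounds*

We work under either of the following assumptions.

*Assumption* 1. All marginal distributions are continuous. In the absence of ties, the bound depends only on the ordering of the $n$ entries within each column.

*Assumption* 2. The entries lie in a finite set $A$. Each component in $\mathcal M$ takes each value in $A$ with probability at least $\delta>0$.

Under Assumption 1 we set $\delta=1$. The *pattern* of a column is its ordering under Assumption 1, and the column itself under Assumption 2. Let $H(a)$ be the number of columns in $\mathcal M$ with pattern $a$. We measure dependence by

$$W=\sum_a\mathrm{var}\{H(a)\}.$$

If the columns fall into independent blocks of size at most $b$, then $W\le mb$.

*Theorem* 1. *Let $\hat m_1$ be generally valid and let Assumption 1 or 2 hold. Then, for every $\epsilon\in(0,1)$,*

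$$\mathrm{pr}\Big\{\hat m_1>m_1^*+\Big(\frac n{\epsilon\delta}\Big)^{20n}(m+W)^{1/2}\Big\}\le\alpha+\epsilon. \tag{2.2}$$

The proofs of all theorems are in the Appendix. Taking $\epsilon=1/n$ gives the asymptotic form.

*Corollary* 1. *Suppose in addition that $\delta$ is fixed, $n\to\infty$, $n\log n=o(\log m)$ and $W\le m^{1+\tau+o(1)}$ for some $\tau\in[0,1)$. Then, for every $\eta>0$,*

$$\limsup\ \mathrm{pr}\{\hat m_1>m_1^*+m^{(1+\tau)/2+\eta}\}\le\alpha .$$

The condition on $W$ holds if the covariance bound in Assumption 2 of Meinshausen & Bühlmann (2005) is imposed uniformly on pattern indicators, in place of rejection indicators. It concerns only the distribution at which power is evaluated. The constant 20 has not been optimised, and (2.2) is informative only for very large $m$.

The result has the following explanation. A bound sees only the counts of the patterns, and hidden effects change only the fluctuations of these counts. Once the data are known, the fluctuations can be reproduced by altering few columns. This does not yet give a proof, because (1.1) covers only distributions with independent rows, and no row can be adjusted to the others. We therefore construct a finite population of rows in which a few columns produce exactly the required counts for all samples of $n$ distinct individuals simultaneously.

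### 2.4 *Confidence bounds for hidden effects*

From now on there are two classes with $n/2$ observations each. Let $g$ be the smallest integer with $\binom{2g}{g}\ge2/\alpha$. In each class form $g$ disjoint groups of $h=\lfloor n/(2g)\rfloor$ observations. For group $j$ of class $y$, let $H_{yj}$ be the vector that counts the $m$ columns by their ordering within the group. Ties are broken by position.

Choose a function $S$ with $|S(H)-S(H')|\le\|H-H'\|_1$ for all count vectors $H$ and $H'$. Write $S_{yj}=S(H_{yj})$, and put

$$\hat m_1=\tfrac12\max\Big(0,\ \min_jS_{1j}-\max_jS_{0j},\ \min_jS_{0j}-\max_jS_{1j}\Big). \tag{2.3}$$

*Proposition* 1. *The bound (2.3) is generally valid. If $S$ is nondecreasing in every count, it remains so without the factor $1/2$.*

*Proof.* Recompute each $S_{yj}$ from the columns in $\mathcal N$ alone. Each value changes by at most $m_1$, and all changes have the same sign if $S$ is nondecreasing. If $\hat m_1>m_1$, the recomputed values of one class therefore all exceed those of the other. The $2g$ recomputed values are independent and identically distributed, so this has probability at most $2/\binom{2g}g\le\alpha$. ∎

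### 2.5 *Asymptotic power*

The term $m_1^*$ in (2.2) is reached by marginal methods when the marginal effects are strong enough. For instance, let $R$ count the exact Wilcoxon $p$-values not exceeding $1/n$. Then $\max\{0,R-m/(n\alpha)\}$ is generally valid by Markov's inequality. It equals $m_1^*+o_p(m)$ if these tests have power tending to one uniformly outside $\mathcal M$.

For the second term, consider the *block model*. All margins are uniform, and the components are independent in class 0. In class 1 they form $m/b$ independent blocks of $b\ge2$ identical components, where $b$ may depend on $n$. Here $m_1^*=0$, $m_1=m-m/b$ and $W\le mb$.

*Theorem* 2. *In the block model, let $n\to\infty$.*

(a) *If $b\,h!/m\to0$, the bound (2.3) with $S(H)=\sum_a|H(a)-m/h!|$ satisfies*

$$\mathrm{pr}\{\hat m_1\ge(mb\,h!)^{1/2}/10\}\to1 .$$

(b) *If $h!/m\to\infty$, let $S(H)$ be the number of nonzero counts and omit the factor $1/2$. Then $\hat m_1/m_1\to1$ in probability.*

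Both bounds use ranks only. Part (a), with $b$ of order $m^\tau$, shows that the exponent $(1+\tau)/2$ cannot be lowered. Since $\log h!\sim(2g)^{-1}n\log n$, it also shows that (2.2) must contain a factor $n^{cn}$ for some $c>0$. Part (b) shows that Corollary 1 becomes false if $o(\log m)$ is replaced by $O(\log m)$.

## 3 GAUSSIAN EXAMPLES

### 3.1 *Validity for all distributions*

We return to the pair model. Here the restriction to ranks can be removed, at the expense of a stronger condition on $n$.

*Theorem* 3. *The following hold in the pair model.*

(a) *There is a generally valid rank-based bound with $\mathrm{pr}(\hat m_1\ge cm^{1/2})\to1$, where $c=c(\rho,\kappa)>0$.*

(b) *If $n^2=o(\log m)$, every generally valid bound satisfies $\limsup\mathrm{pr}(\hat m_1>m^{1/2+\eta})\le\alpha$ for all $\eta>0$. For rank-based bounds, $n\log n=o(\log m)$ suffices.*

### 3.2 *Validity for all Gaussian distributions*

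Call a bound *Gaussian-valid* if (1.1) holds whenever $P_0$ and $P_1$ are Gaussian, with arbitrary means and arbitrary nonsingular covariance matrices. Define

$$\varphi(\rho)=\begin{cases}1/\lfloor\rho^{-2}\rfloor&(\rho<0),\\0&(\rho>0).\end{cases}$$

*Theorem* 4. *The following hold in the pair model, for every $\eta>0$.*

(a) *There is a Gaussian-valid rank-based bound, not depending on $\rho$, $\kappa$ or $\eta$, with $\mathrm{pr}\{\hat m_1/m_1\ge\varphi(\rho)-\eta\}\to1$. No relation between $n$ and $m$ is required.*

(b) *Let $n=o(\log m)$, and suppose that $\rho>0$ or that $\rho^{-2}$ is not an integer. Then every Gaussian-valid bound satisfies $\limsup\mathrm{pr}\{\hat m_1/m_1>\varphi(\rho)+\eta\}\le\alpha$.*

In this regime the data reveal how many correlations equal $\rho$, but not how they are arranged. Positive correlations might be packed into large cliques, which involve few variables. Negative correlations cannot be packed in this way, because a variable can have correlation $\rho$ with at most $\rho^{-2}$ mutually uncorrelated variables. The least favourable arrangement then consists of stars. We do not determine the optimal fraction at the jumps of $\varphi$.

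For $\rho<-2^{-1/2}$ and $n^2=o(\log m)$, the two theorems give the contrast described in §1. A Gaussian-valid bound certifies $\{\kappa-o(1)\}m$ false null hypotheses, and a generally valid bound only $m^{1/2+o(1)}$.

## APPENDIX

### *Proofs*

Passing to a population of order $n^2$ individuals is a known device in distribution-free inference; see Barber (2020). Step 2 of Lemma A1 adapts the correction of almost $k$-wise independent distributions by Alon et al. (2003). The passage from signed to nonnegative integer solutions in Step 3 follows an idea from design theory (Wilson, 1973).

Put $x=n/(\epsilon\delta)$, $z=x^n\ge4$ and $N=\lceil n^2/\epsilon\rceil$, so that $N+1\le x^3$. Let

$$I=\{1,\ldots,N\}\times\{y_1,\ldots,y_n\}.$$

For a vector $\mathbf u=(u_1,\ldots,u_n)$ of distinct elements of $\{1,\ldots,N\}$, put $B(\mathbf u)=\{(u_i,y_i):i\le n\}$. Let $\mathcal B$ consist of all subsets of these sets.

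For $B\subseteq I$, let $\Omega_B$ be the set of linear orders on $B$ under Assumption 1, and $A^B$ under Assumption 2. Write $\Omega=\Omega_I$. Then

$$|I|\le x^4,\qquad 2^n\le z,\qquad|\mathcal B|\le z^3,\qquad|\Omega_B|\le z\quad(B\in\mathcal B).$$

For a signed measure $\nu$ on $\Omega$, let $\nu_B$ be its image under restriction to $B$. We call $\nu_B$, $B\in\mathcal B$, its margins. Write $\nu\equiv\nu'$ if the margins agree, and put $\|\nu\|_*=\max_{B\in\mathcal B}\|\nu_B\|_1$. The unit mass at $\omega$ is denoted by $[\omega]$.

For $k\in\mathcal M$, let $p_k$ be the marginal distribution of component $k$. Let $\lambda_k$ be the uniform distribution on $\Omega$ under Assumption 1, and $p_k^{\otimes I}$ under Assumption 2.

*Lemma* A1. *Let $\lambda$ be the sum of $r$ of the measures $\lambda_k$. Let $\mu$ be an integer-valued signed measure on $\Omega$ with*

$$z^{11}\|\mu-\lambda\|_*+2z^{19}\le r .$$

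*Then $\mu\equiv G$ for some nonnegative integer-valued measure $G$.*

*Proof. Step 1: a representative with small support.* For $C\in\mathcal B$, extend each $a\in\Omega_C$ to $e(a)\in\Omega$ as follows. For orders, place $I\setminus C$ below $C$, arranged according to one fixed order on $I$. For categorical data, put one fixed letter outside $C$. The set $\mathcal E$ of all these extensions has at most $z^4$ elements. Define

$$L\nu=\sum_{B\in\mathcal B}\ \sum_{C\subseteq B}(-1)^{|B\setminus C|}\sum_{a\in\Omega_C}\nu_C(a)\,[e(a)] .$$

This measure is supported on $\mathcal E$ and satisfies $\|L\nu\|_1\le z^4\|\nu\|_*$. It is integer-valued if the margins of $\nu$ are.

Moreover $L\nu\equiv\nu$. By linearity it suffices to take $\nu=[\omega]$. Fix $B'\in\mathcal B$. The restriction of $e(\omega|_C)$ to $B'$ depends on $C$ only through $C\cap B'$. Hence the sum over $C$ has zero margin on $B'$ unless $B\subseteq B'$. By Möbius inversion, the sum over $B\subseteq B'$ leaves only the term $C=B'$, whose margin is $[\omega|_{B'}]$.

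*Step 2: a representative dominated by $\lambda$.* We claim that, for each $k\in\mathcal M$ and $\omega\in\Omega$, there is a signed measure $\sigma\equiv[\omega]$ with $|\sigma|\le z^7\lambda_k$. In the categorical case put $p=p_k$ and

$$\sigma=\sum_{B\in\mathcal B}\ \bigotimes_{i\in B}([\omega_i]-p)\otimes\bigotimes_{i\in I\setminus B}p .$$

On $B'\in\mathcal B$, the terms with $B\not\subseteq B'$ have zero margin, and the margins of the others sum to $[\omega|_{B'}]$. Since $|[\omega_i]-p|\le x^4p$, the claim follows.

For orders, apply the same formula with $p$ uniform on $\{1,\ldots,|I|\}$ and with $\omega_i$ the rank of $i$. Then add independent $\mathrm{Un}(0,1)$ variables to the coordinates and record their order. This Markov kernel preserves domination and equality of margins. It sends $p^{\otimes I}$ to $\lambda_k$, and the rank vector to $\omega$. This proves the claim.

Averaging over the $r$ values of $k$ and using linearity, we find that every signed measure $\nu$ is equivalent to one bounded in absolute value by $z^7\|\nu\|_1\lambda/r$. Thus $\lambda+\nu$ is equivalent to a nonnegative measure whenever $z^7\|\nu\|_1\le r$.

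*Step 3: rounding.* Let $\chi$ put mass $\lceil z^8\rceil$ on each point of $\mathcal E$. Then

$$\mu-\chi\equiv\lambda+L(\mu-\lambda)-\chi,\qquad\|L(\mu-\lambda)-\chi\|_1\le z^4\|\mu-\lambda\|_*+2z^{12}\le r/z^7 .$$

By Step 2, $\mu-\chi\equiv\nu$ for some $\nu\ge0$. The margins impose at most $z^4$ linear constraints. By Carathéodory's theorem for cones, we may take $\nu$ to have at most $z^4$ atoms.

Round each atom down, and write $\nu=\lfloor\nu\rfloor+\nu'$. The remainder $\nu'$ has mass at most $z^4$. Its margins are integer-valued, because those of $\mu-\chi$ and $\lfloor\nu\rfloor$ are. Hence $L\nu'$ is integer-valued, is supported on $\mathcal E$ and has $\|L\nu'\|_1\le z^8$. The measure $G=\lfloor\nu\rfloor+L\nu'+\chi$ has the required properties. ∎

*Proof of Theorem* 1. Put $r=\lfloor z^{20}(m+W)^{1/2}\rfloor$. If $r>|\mathcal M|$, the claim follows from $\hat m_1\le m$. Otherwise fix $\mathcal R\subseteq\mathcal M$ with $|\mathcal R|=r$, and let $\lambda=\sum_{k\in\mathcal R}\lambda_k$.

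Draw a table $X$ with independent rows indexed by $I$, row $(u,y)$ having distribution $P_y$. Independently of $X$, draw independent variables $Z_{uk}\sim p_k$ for $u\le N$ and $k\in\mathcal M\setminus\mathcal R$. Form a second table $Z$ whose entry in row $(u,y)$ and column $k$ is $Z_{uk}$, whatever the value of $y$. Under Assumption 1, order the tied entries arbitrarily when assigning patterns to $Z$. No set in $\mathcal B$ contains two such entries.

Let $\mu$ be the counting measure on $\Omega$ of the columns of $X$ in $\mathcal M$, minus that of the columns of $Z$. For $B=B(\mathbf u)$, the rows of $X$ in $B$ are distributed as the data, and the entries of $Z$ in these rows are independent. Therefore $E(\mu_B)=\lambda_B$ and, by the Cauchy–Schwarz inequality,

$$E\|\mu_B-\lambda_B\|_1^2\le z(W+m).$$

Restriction to a subset of $B$ cannot increase the norm. By Markov's inequality and a union bound,

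$$\|\mu-\lambda\|_*\le z^3(m+W)^{1/2} \tag{A1}$$

except with probability at most $z^{-2}\le\epsilon/2$.

Fix tables satisfying (A1). Since $z\ge4$, Lemma A1 applies and gives $G\equiv\mu$, of total mass $r$. Assemble a new table with $m$ columns from

- the $m_1^*$ columns of $X$ outside $\mathcal M$;
- the columns of $Z$;
- $r$ columns whose patterns have counting measure $G$.

Let $P'_y$ be the distribution of row $(u,y)$ of this table when $u$ is uniform on $\{1,\ldots,N\}$. For class values outside the design, put $P'_y=P'_{y_1}$. The columns of $Z$ have the same joint distribution in all classes. The family $(P'_y)$ thus has at most $m_1^*+r$ false null hypotheses.

A sample from $(P'_y)$ is obtained by drawing $u_1,\ldots,u_n$ independently. When these are distinct, the identity $G\equiv\mu$ shows that the sample has exactly the same pattern counts as $X_{\mathbf u}$, the matrix formed by the rows $(u_i,y_i)$ of $X$. Invariance and validity under $(P'_y)$ give

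$$N^{-n}\sum_{\mathbf u\ \mathrm{distinct}}\mathrm{pr}\{\hat m_1(X_{\mathbf u})>m_1^*+r\mid X\}\le\alpha .$$

Now take expectations over the tables. Each $X_{\mathbf u}$ is distributed as the original data, and the proportion of distinct vectors is at least $1-n^2/(2N)\ge1-\epsilon/2$. Hence

$$(1-\epsilon/2)\,\mathrm{pr}(\hat m_1>m_1^*+r)\le\alpha+\epsilon/2,$$

which implies (2.2). ∎

*Proof of Theorem* 2. Put $K=h!$, so that $K\to\infty$.

(a) Each count in class 1 is $b$ times a $\mathrm{Bi}(m/b,1/K)$ variable, whose variance tends to infinity. The central limit theorem and uniform integrability give $E(S_{1j})\sim(2mbK/\pi)^{1/2}$. In the same way, $E(S_{0j})\sim(2mK/\pi)^{1/2}$.

Resampling one block changes $S_{yj}$ by at most $2b$. The Efron–Stein inequality thus gives $\mathrm{var}(S_{yj})\le2mb=o(mbK)$. Consequently

$$\hat m_1/(mbK)^{1/2}=(2\pi)^{-1/2}(1-b^{-1/2})+o_p(1).$$

The leading term exceeds $0.11$ for $b\ge2$.

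(b) Among at most $m$ independent uniform orderings, the expected number of equal pairs is at most $m^2/K=o(m)$. Hence $S_{0j}=m-o_p(m)$ and $S_{1j}=m/b-o_p(m)$. The claim follows since $m_1=m-m/b\ge m/2$. ∎

We next compare shuffled Gaussian data sets by means of the Hoeffding decomposition. Related expansions appear in Bai & Hsing (2005) and Han & Niles-Weed (2024). From here on, $c$ and $C$ denote positive constants that do not depend on $n$ or $m$.

Let $\gamma$ be the standard Gaussian distribution on $\mathbb R^n$. All densities and norms refer to powers of $\gamma$. For a function $f$ of $j\le M$ columns, let $Uf$ be its average over all ordered selections of $j$ distinct columns out of $M$. If a block with density $f$ is shuffled together with $M-j$ independent columns from $\gamma$, the result has density $Uf$. Let $\Pi f=\prod_{i\le j}(1-E_i)f$, where $E_i$ integrates out argument $i$.

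*Lemma* A2. *If a block has density $f$, with marginal density $f_J$ on each subset $J$ of its columns, then $Uf=\sum_JU\Pi f_J$. For every function $f$ of $j$ columns and $1<p\le2$,*

$$\|U\Pi f\|_1\le2^j\binom Mj^{-(1-1/p)}\|f\|_p . \tag{A2}$$

*Proof.* Expanding $f=\prod_i\{E_i+(1-E_i)\}f$ gives the first claim. The operator $U\Pi$ has norm at most $2^j$ on $L^1$. On $L^2$, the map $\Pi$ is an orthogonal projection, and terms of $U\Pi f$ that use different sets of columns are orthogonal. The norm on $L^2$ is therefore at most $\binom Mj^{-1/2}$. The Riesz–Thorin theorem and $\|\cdot\|_1\le\|\cdot\|_p$ give (A2). ∎

We use two further facts. First, appending other independent blocks and shuffling again cannot increase total variation distance. Blocks may thus be replaced one at a time and the errors added. In the pair model, the unpaired columns allow $M\ge cm$ at every replacement. Secondly, direct integration shows that the density of $N(0,\Sigma)$ relative to $N(0,I)$ lies in $L^p$ if

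$$1-1/p<1/\lambda_{\max}(\Sigma). \tag{A3}$$

Put $t(\rho)=(2/\pi)\arcsin\rho$. This is the correlation between the signs of two centred Gaussian variables with correlation $\rho$.

*Proof of Theorem* 3. (a) Within a group, let $\xi_{ik}=1$ if observation $2i$ ranks above observation $2i-1$ in column $k$, and let $\xi_{ik}=-1$ otherwise. Let $S$ be the average of $|\sum_k\xi_{ik}|$ over $i\le\lfloor h/2\rfloor$. Adding or removing a column changes $S$ by at most one, so Proposition 1 applies. By the central limit theorem in $m$, uniform integrability and Chebyshev's inequality for the average over $i$,

$$m^{-1/2}S_{0j}\to(2/\pi)^{1/2},\qquad m^{-1/2}S_{1j}\to(2/\pi)^{1/2}\{1+2\kappa t(\rho)\}^{1/2}$$

in probability. The two limits differ, which proves (a).

(b) The statement for ranks is Corollary 1 with $W\le2m$. For the other statement, partition $\mathbb R$ into $q$ intervals of equal standard normal probability. Replace each entry by an independent standard normal variable conditioned on the same interval. Applied to the result, $\hat m_1$ is a generally valid randomised bound for the categorical data given by the intervals. Theorem 1 applies to it with $\delta=1/q$, $m_1^*=0$ and $W\le2m$.

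It remains to control the effect of the replacement. Let $\ell$ be the density of one correlated pair in one row, relative to independence. Let $\ell_q$ be its conditional expectation given the two intervals. For $v\ge1$, the oscillation of $\ell$ on a cell inside $[-v,v]^2$ is at most $e^{Cv^2}/q$. The other cells have total probability at most $C(e^{-v^2/2}+1/q)$. By (A3), $\ell\in L^p$ for some $p>2$. Apply Hölder's inequality on those other cells, and let $v^2$ be a small multiple of $\log q$. This gives

$$\|\ell-\ell_q\|_2\le Cq^{-c}.$$

The replacement leaves the law of unpaired columns unchanged. It changes the density of a pair of columns from $f=\ell^{\otimes n/2}$ to $f'=\ell_q^{\otimes n/2}$. Both have marginal densities equal to one, so $f-f'=\Pi(f-f')$. By (A2) with $j=p=2$, summed over the pairs, the two shuffled data sets are within total variation distance

$$C\|f-f'\|_2\le Cn\|\ell\|_2^{n/2}q^{-c}.$$

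This tends to zero for $q=\lceil e^{C'n}\rceil$ with $C'$ large. With $\epsilon=1/n$, the factor in (2.2) is then $e^{O(n^2)}=m^{o(1)}$. ∎

*Lemma* A3. *Consider $n$ independent observations of a Gaussian vector with correlations $\rho_{kl}$. Put $t_{kl}=t(\rho_{kl})$ and $s=\sum_{k,l}\rho_{kl}^2$. Let $\epsilon>0$, and let $\psi(t)=t^8\psi_0(t)$ with $\psi_0$ continuous on $[-1,1]$. There are column-invariant rank statistics $\hat\Psi$ and $\hat s$ such that*

$$\Big|\hat\Psi-\sum_{k\ne l}\psi(t_{kl})\Big|\le\epsilon s,\qquad s\le\hat s\le Cs,$$

*with probability tending to one as $n\to\infty$, uniformly in $m$ and in the distribution. Here $C$ is an absolute constant.*

*Proof.* Let $Z_1,Z_2,\ldots$ be differences of disjoint pairs of observations, scaled to have unit variances. The signs $\xi_{ik}$ of $Z_{ik}$ are determined by the ranks. Put $T_j=\sum_k\prod_{i\le j}\xi_{ik}$, so that $E(T_j^2)=\sum_{k,l}t_{kl}^j$.

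We first show that

$$E(T_j^4)\le Cs^2\qquad(j\ge8). \tag{A4}$$

Consider four jointly Gaussian standard variables, with signs $\xi_a$, correlations $r_{ab}$ and density $\phi$. The identity $\partial\phi/\partial r_{ab}=\partial^2\phi/\partial x_a\partial x_b$ (Plackett, 1954) gives

$$|\partial E(\xi_1\xi_2\xi_3\xi_4)/\partial r_{ab}|\le(2/\pi)(1-r_{ab}^2)^{-1/2}.$$

Shrink the three correlations of variable $a$ linearly to zero, where the expectation vanishes. Integration along this path yields

$$|E(\xi_1\xi_2\xi_3\xi_4)|\le\sum_{b\ne a}|t(r_{ab})|\le3\max_{b\ne a}|r_{ab}|.$$

This extends to singular distributions by continuity. Squaring and multiplying over $a$ gives

$$|E(\xi_1\xi_2\xi_3\xi_4)|^8\le3^8\prod_a\max_{b\ne a}r_{ab}^2 .$$

The maximising pairs form a graph on four vertices with no isolated vertex. Such a graph contains a perfect matching or a star with three edges. The last product is at most the product of $r_{ab}^2$ over that subgraph. Summing over all quadruples of columns, we obtain

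$$E(T_j^4)\le3^8\Big(3s^2+4\sum_kd_k^3\Big),\qquad d_k=\sum_l\rho_{kl}^2 .$$

The matrix $(\rho_{kl}^2)$ is positive semidefinite with unit diagonal, so $d_k^2\le s$ by the Cauchy–Schwarz inequality. Thus $\sum_kd_k^3\le s^2$, and (A4) follows.

Choose a polynomial $\sum_ja_jt^j$ that is uniformly within $\epsilon/2$ of $\psi_0$. Let $\hat\Psi$ be the average of as many independent copies of $\sum_ja_j(T_{j+8}^2-m)$ as the sample allows. Its bias is at most $\epsilon s/2$, since $|t_{kl}|\le|\rho_{kl}|$. Its variance is $O(s^2/n)$ by (A4). Chebyshev's inequality gives the first claim.

For the second, put $Q=\sum_kZ_{1k}Z_{2k}$. Then $E(T_2Q)=2s/\pi$, $E(T_2^2)\le s$ and $E(Q^2)=s$. Conditioning on $Z_1$ gives $E(Q^4)\le9s^2$. Split $E(T_2Q)$ according to whether $T_2^2\ge s/\pi^2$. Hölder's inequality gives

$$2s/\pi\le s/\pi+3^{1/2}s\,\{\mathrm{pr}(T_2^2\ge s/\pi^2)\}^{1/4}.$$

This probability is therefore at least $c_0=1/(9\pi^4)$. By Markov's inequality, $\mathrm{pr}(T_2^2>4s/c_0)\le c_0/4$. We may thus take $\hat s$ to be $\pi^2$ times the empirical $(1-c_0/2)$-quantile of $\lfloor n/4\rfloor$ independent copies of $T_2^2$. ∎

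*Proof of Theorem* 4. (a) We first derive an inequality for arbitrary Gaussian $P_0$ and $P_1$, using a Gram matrix argument familiar from spherical codes. Superscripts denote the class.

Fix $0<\theta<\theta'<1$, and put $d=\lfloor\theta^{-2}\rfloor$. Join $k$ and $l$ by an edge if $\rho^1_{kl}\le-\theta$. The sum of any $d+1$ standardised neighbours of a vertex has covariance at most $-(d+1)\theta$ with that vertex. Its variance is therefore at least $(d+1)^2\theta^2$. It follows that two of these neighbours have correlation at least

$$\zeta=\{(d+1)\theta^2-1\}/d>0 .$$

Let $D$ be the set of components that have class-1 correlation at least $\zeta$ with some other component. Every vertex then has at most $d$ neighbours outside $D$.

Put $F=\sum_{k\ne l}\max(t^1_{kl},0)^9$, so that $|D|\le F/t(\zeta)^9$. Let $e_D$ be the number of edges inside $D$. The entrywise ninth power of the covariance matrix $(t^1_{kl})$ is positive semidefinite, whence

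$$0\le\sum_{k,l\in D}(t^1_{kl})^9\le|D|+F-2e_D\,t(\theta)^9 .$$

The number of edges meeting $D$ is consequently at most $d|D|+e_D\le C_\theta F$. Of the other edges, at most $dm_1$ meet the complement of $\mathcal N$.

Let $\psi:[-1,1]\to[0,1]$ be continuous, equal to one below $-t(\theta')$ and equal to zero above $-t(\theta)$. Put $A_y=\sum_{k<l}\psi(t^y_{kl})$. Pairs inside $\mathcal N$ contribute equally to $A_0$ and $A_1$. Therefore

$$A_1-A_0-C_\theta F\le dm_1 . \tag{A5}$$

Lemma A3 provides estimators of $A_0$, $A_1$ and $F$, and upper estimates $\hat s_y$ of $s_y=\sum_{k,l}(\rho^y_{kl})^2$. By (A5), the statistic

$$\hat B=\{\hat A_1-\hat A_0-C_\theta\hat F-\epsilon(1+C_\theta)(\hat s_0+\hat s_1)\}/d$$

exceeds $m_1$ with probability tending to zero, uniformly in $m$, $P_0$ and $P_1$.

In the pair model with $\rho\le-\theta'$, we have $A_1=m_1$, $A_0=F=0$ and $s_y\le2m$. Hence

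$$\mathrm{pr}(\hat B\ge m_1/d-C'_\theta\,\epsilon m)\to1 . \tag{A6}$$

Enumerate the statistics obtained from rational triples $(\theta,\theta',\epsilon)$ as $\hat B_1,\hat B_2,\ldots$. Choose $n_i\ge i$ such that, for $n\ge n_i$, the uniform error probability of $\hat B_i$ is at most $\alpha2^{-i}$. Let $\hat m_1$ be the maximum of zero and all $\hat B_i$ with $n_i\le n$, truncated at $m$. This bound is Gaussian-valid for all $n$ and $m$.

Given $\rho<0$, there are rationals $\theta<\theta'<|\rho|$ with $\lfloor\theta^{-2}\rfloor=\lfloor\rho^{-2}\rfloor$. The claim follows from (A6) with $\epsilon$ small. For $\rho>0$ there is nothing to prove.

(b) We replace $e$ disjoint pairs by a fixed block of $2e$ standard Gaussian components. In class 0 these are independent. In class 1 they have $e$ correlations equal to $\rho$, and all others zero.

- If $\rho<0$, take $e=\lfloor\rho^{-2}\rfloor$ and arrange the correlations as a star. The smallest eigenvalue is $1-|\rho|e^{1/2}>0$. The block contributes $v=1$ false null hypothesis.
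- If $\rho>0$, fix $a\ge2$, take $e=a(a-1)/2$ and arrange them as a clique on $a$ vertices. The matrix is again positive definite, and the block contributes $v=a-1$.

Compare the expansions in Lemma A2 for the old and the new block. The terms with $|J|\le1$ agree. A term with $|J|=2$ depends only on the corresponding correlation, so these terms have the same sum for both blocks.

Now let $|J|=j\ge3$. The class-1 correlation matrix $\Sigma_J$ is positive definite with trace $j$, so $\lambda_{\max}(\Sigma_J)<j$. We can therefore choose $p$ with

$$1/j<1-1/p<\min\{1/2,\ 1/\lambda_{\max}(\Sigma_J)\}.$$

By (A3) and independence of the rows, $\|f_J\|_p\le C^n$. By (A2), $\|U\Pi f_J\|_1\le C^nm^{-1-c}$.

Make $\lfloor m_1/e\rfloor$ such replacements. The law of the shuffled data changes in total variation by at most $C^nm^{-c}$, which tends to zero since $n=o(\log m)$. The resulting Gaussian model has at most $vm_1/e+e$ false null hypotheses. Validity in that model implies that, in the pair model,

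$$\limsup\ \mathrm{pr}(\hat m_1>vm_1/e+e)\le\alpha .$$

For $\rho<0$ we have $v/e=\varphi(\rho)$. For $\rho>0$ we have $v/e=2/a$, which is smaller than $\eta$ when $a$ is large. ∎

## REFERENCES

ALON, N., GOLDREICH, O. & MANSOUR, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. *Info. Proces. Lett.* **88**, 107–10.

BAI, Z. & HSING, T. (2005). The broken sample problem. *Prob. Theory Rel. Fields* **131**, 528–52.

BARBER, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Statist.* **14**, 3487–524.

BLANCHARD, G., NEUVIAL, P. & ROQUAIN, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* **48**, 1281–303.

CAI, T. T., JIN, J. & LOW, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.* **35**, 2421–49.

CARPENTIER, A. & VERZELEN, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**, 93–126.

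DAI, O. E., CULLINA, D. & KIYAVASH, N. (2019). Database alignment with Gaussian features. *Proc. Mach. Learn. Res.* **89**, 3225–33.

GOEMAN, J. J., HEMERIK, J. & SOLARI, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Ann. Statist.* **49**, 1218–38.

HAN, Y. & NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

HEMERIK, J., SOLARI, A. & GOEMAN, J. J. (2019). Permutation-based simultaneous confidence bounds for the false discovery proportion. *Biometrika* **106**, 635–49.

JENG, X. J. (2023). Estimating the proportion of signal variables under arbitrary covariance dependence. *Electron. J. Statist.* **17**, 950–79.

JIAO, S., WU, Y. & XU, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

MEINSHAUSEN, N. (2006). False discovery control for multiple tests of association under general dependence. *Scand. J. Statist.* **33**, 227–37.

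MEINSHAUSEN, N. & BÜHLMANN, P. (2005). Lower bounds for the number of false null hypotheses for multiple testing of associations under general dependence structures. *Biometrika* **92**, 893–907.

MEINSHAUSEN, N. & RICE, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **34**, 373–93.

NEYKOV, M., LU, J. & LIU, H. (2019). Combinatorial inference for graphical models. *Ann. Statist.* **47**, 795–827.

PLACKETT, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41**, 351–60.

VESELY, A., FINOS, L. & GOEMAN, J. J. (2023). Permutation-based true discovery guarantee by sum tests. *J. R. Statist. Soc.* B **85**, 664–83.

WILSON, R. M. (1973). The necessary conditions for $t$-designs are sufficient for something. *Utilitas Math.* **4**, 207–15.
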